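# Spurious volatility clusters created by the drift of diffusion processes observed at high frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kusano and Uchida cluster diffusion processes by their constant volatilities, using a quasi-likelihood that omits the drift. This paper asks how many processes can be observed before the omitted drift is mistaken for additional clusters. With $n$ observations per process and a BIC-type penalty, we determine the selected number of clusters when the number of processes grows polynomially in $n$. A true cluster of size $N$ is first split at $N\sim n^2\log n/(2\kappa_1^2)$ if an explicit functional $\kappa_1$ of the diffusion is positive, as it is for every stationary diffusion. If $\kappa_1<0$, it is not split at any polynomial size. Further components appear at sharp thresholds of order $n^4\log n,\ n^6\log n,\dots$, for as long as certain Hankel determinants remain positive. The spurious volatilities are identified with Gauss quadrature nodes. The theory is illustrated with Ornstein–Uhlenbeck processes.

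## 1. Introduction

In model-based clustering, the number of clusters is usually chosen by an information criterion. For a correctly specified mixture the BIC is consistent under regularity conditions; see Keribin [11]. Less is known when the components are misspecified. Cai et al. [1] showed that the posterior number of components can then diverge. Nguyen and Nguyen [16] proved that information criteria select a Kullback–Leibler optimal order. They also noted the lack of general results on selecting the smallest such order with penalties of BIC size.

For diffusion processes, De Gregorio and Iacus [3] studied distance-based clustering, and Delattre et al. [4, 5] studied random effects in the volatility and in the drift. Kusano and Uchida [12] recently proposed a mixture quasi-likelihood for $J$ diffusions with constant volatilities, each observed $n$ times on a fixed interval. They proved that their criterion finds the true number of clusters when $n\to\infty$ and $J$ is fixed. As is usual in high-frequency inference [7], the drift is left out. The components are therefore slightly misspecified, and the error accumulates over the processes.

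We ask when this error changes the number of clusters, and what is selected once it does. The question does not seem to have been considered. The answer is governed by the function
$$
\Psi(s)=\mathrm E\exp\Bigl\{\frac{s-1}{2}\int_0^T\Bigl(\frac{a^2}{\sigma^2}+a'\Bigr)(X_{st})\,dt\Bigr\},
$$
where $X$ is the diffusion, $a$ its drift and $\sigma$ its volatility. The drift acts on the realized variance like a random volatility $\sigma(1+\theta/n)$, where $\theta$ has "moments" $\Psi^{(l)}(1)$. These numbers need not be the moments of a probability law. Let $r$ be the index of their first non-positive Hankel determinant, with $r=\infty$ if there is none. Apart from boundary cases, a cluster of $n^{\alpha}$ processes is fitted by exactly
$$
\min\{r,\lceil\alpha/2\rceil\}
$$
components. We find the constant at every transition. This result concerns estimated mixing proportions. For the equal-weight estimator of [12] with balanced clusters, we find the sharp threshold for consistency.

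Several tools come from earlier work.

- The form of the Girsanov density is that used by Dacunha-Castelle and Florens-Zmirou [2]. Expansions for realized variances in more general models are given by Yoshida [19].
- Hankel matrices and Gauss quadrature were applied to mixtures by Lindsay [14] and Wu and Yang [18]. Katsevich and Bandeira [10] related likelihood maximization for poorly separated Gaussian mixtures to successive moment matching.
- The gradient function and the counting of its zeros are due to Lindsay [13] and Lindsay and Roeder [15].
- Local entropy bounds for mixtures were developed by Gassiat and van Handel [6]. The $\log\log$ term in our bounds reflects the phenomenon found by Hartigan [9].

Section 2 fixes the setting and Section 3 states the results. Section 4 evaluates the thresholds in examples. The proofs occupy Section 5, with two lemmas deferred to the Appendix.

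## 2. Model, notation and assumptions

Fix $T>0$, $d>1$, integers $M\ge G^*\ge1$, and $1/d<\sigma_1^*<\dots<\sigma_{G^*}^*<d$. The number $J$ of processes and the labels $\boldsymbol z=(z_1,\dots,z_J)$ are deterministic and may depend on $n$. Put $S_g=\{j:z_j=g\}$ and $N_g=|S_g|$. Under $\mathrm P_{\boldsymbol z}$ the processes are independent, and for $j\in S_g$,
$$
dX_{j,t}=a_g(X_{j,t})\,dt+\sigma_g^*\,dW_{j,t},\qquad X_{j,0}=\xi_j .
$$
Here $\xi_j$ is independent of the Wiener process $W_j$, and its law depends only on $g$. We write $X^{(g)}$ for a generic process of cluster $g$. The observation times are $t_i=iT/n$, $0\le i\le n$.

The quasi-log-likelihood of [12] is
$$
\mathbf H_n^{(G)}(\boldsymbol\sigma;\boldsymbol\pi)=\sum_{j=1}^J\log\sum_{i=1}^G\pi_i\,e^{\bar{\mathbf H}_{j,n}(\sigma_i)},\qquad
\bar{\mathbf H}_{j,n}(\sigma)=-\frac n2\log\sigma^2-\frac{n}{2T\sigma^2}\sum_{i=1}^n(X_{j,t_i}-X_{j,t_{i-1}})^2 .
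$$
Let $(\hat G_n,\hat{\boldsymbol\sigma}_n,\hat{\boldsymbol\pi}_n)$ minimize
$$
-2\mathbf H_n^{(G)}(\boldsymbol\sigma;\boldsymbol\pi)+Gb_n \tag{2.1}
$$
over $G\le M$, $\boldsymbol\sigma\in[1/d,d]^G$ and all probability vectors $\boldsymbol\pi$. Let $\check G_n$ be the order selected when $\pi_i=1/G$ is imposed, as proposed in [12].

We make the following assumptions.

- **[A1]** Each $a_g$ is infinitely differentiable, and each of its derivatives of order at least one is bounded.
- **[A2]** $\mathrm E\exp(c\,\xi_j^2)<\infty$ for some $c>0$.
- **[B]** $b_n/\log\log n\to\infty$ and $b_n=n^{o(1)}$.
- **[C]** $N_g\ge1$ for every $g$, and $J\le n^A$ for some constant $A$.

The BIC-type choice $b_n=\log n$ satisfies [B]. Conditions [A1] and [A2] are stronger than those of [12] because we expand to all orders.

Set
$$
q_g=\frac12\Bigl(\frac{a_g^2}{\sigma_g^{*2}}+a_g'\Bigr),\qquad
\Psi_g(s)=\mathrm E\exp\Bigl\{(s-1)\int_0^Tq_g\bigl(X^{(g)}_{st}\bigr)\,dt\Bigr\}.
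$$
Lemma 1 shows that $\Psi_g$ is finite and smooth near $s=1$. Define
$$
\mu_{g,l}=\Psi_g^{(l)}(1),\qquad D_{g,k}=\det(\mu_{g,i+j})_{0\le i,j\le k},\qquad r_g=\inf\{k\ge1:D_{g,k}\le0\}.
$$
We call $r_g\in\mathbb N\cup\{\infty\}$ the *depth* of cluster $g$. For integers $1\le k\le r_g$, put $\kappa_{g,k}=D_{g,k}/D_{g,k-1}$. Thus $\kappa_{g,k}>0$ for $k<r_g$.

For $k\le r_g$, the matrix $(\mu_{g,i+j})_{i,j<k}$ is positive definite. By the classical theory [8, 14], exactly one positive measure with at most $k$ atoms has the moments $\mu_{g,0},\dots,\mu_{g,2k-1}$. We call it the *Gauss rule of order $k$*. It has $k$ distinct nodes $\theta_i$ and positive weights $w_i$. It also exists for all nearby moment vectors and depends continuously on them. Since its own Hankel determinant of size $k+1$ vanishes,
$$
\mu_{g,2k}-\sum_{i=1}^kw_i\theta_i^{2k}=\kappa_{g,k}. \tag{2.2}
$$

Our last assumption restricts only a degenerate case.

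- **[D]** If $r_g<\infty$ and $\kappa_{g,r_g}=0$, then $N_g=O(n^{2r_g}b_n)$.

Finally, we cut $[1/d,d]$ at the midpoints between consecutive true volatilities. The interval containing $\sigma_g^*$ is called *cell $g$*.

## 3. Main results

With $\kappa^+=\max(\kappa,0)$, define
$$
\Delta_{g,k}=\frac{N_g}{b_n}\,\frac{(\kappa_{g,k}^+)^2}{(2k)!}\Bigl(\frac2n\Bigr)^{2k},\qquad 1\le k\le r_g .
$$

**Theorem 1.** Assume [A1]–[D]. For each $g$, let $k_g\le r_g$ be a positive integer such that
$$
\limsup_{n\to\infty}\Delta_{g,k_g}<1
\qquad\text{and, if }k_g\ge2,\qquad
\liminf_{n\to\infty}\Delta_{g,k_g-1}>1 .
$$
Let $M\ge\sum_gk_g$.

(i) With probability tending to one, cell $g$ contains exactly $k_g$ components of $\hat{\boldsymbol\sigma}_n$ for every $g$. In particular,
$$
\mathrm P_{\boldsymbol z}\Bigl(\hat G_n=\sum_{g=1}^{G^*}k_g\Bigr)\longrightarrow1 .
$$

(ii) Suppose also that $N_g\ge n^{2k_g-1+\eta}$ for some $g$ and $\eta>0$. Let $\hat\sigma_{g,i}$ be the components in cell $g$ in increasing order, and $\hat\pi_{g,i}$ their weights. Then
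$$
n\Bigl(\frac{\hat\sigma_{g,i}}{\sigma_g^*}-1\Bigr)\xrightarrow{\ p\ }\theta_i,\qquad
\frac{\hat\pi_{g,i}}{\sum_l\hat\pi_{g,l}}\xrightarrow{\ p\ }w_i,
$$
where $(\theta_i,w_i)$ is the Gauss rule of order $k_g$ for cluster $g$.

Thus, if $k<r_g$, cluster $g$ acquires its $(k+1)$-th component at
$$
N_g\sim\frac{(2k)!}{4^k\kappa_{g,k}^2}\,n^{2k}b_n .
$$
Two special cases follow at once.

**Corollary 1.** Assume [A1]–[C]. Suppose that each cluster satisfies $N_g=o(n^2b_n)$ or $\kappa_{g,1}<0$. Then $\mathrm P_{\boldsymbol z}(\hat G_n=G^*)\to1$.

**Corollary 2.** Assume [A1]–[D]. Let $N_g=n^{\alpha+o(1)}$ for all $g$, where $\alpha>0$ is not an even integer, and let $M\ge G^*\lceil\alpha/2\rceil$. Then
$$
\hat G_n\xrightarrow{\ p\ }\sum_{g=1}^{G^*}\min\{r_g,\lceil\alpha/2\rceil\}.
$$

We turn to the equal-weight estimator. We take balanced clusters, so that the weights are not a second source of misspecification.

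**Theorem 2.** Assume [A1]–[D], $M\ge2G^*$, and $N_g/J\to1/G^*$ for every $g$. Suppose that
$$
\frac{2J}{(G^*)^2n^2b_n}\sum_{g=1}^{G^*}(\kappa_{g,1}^+)^2\longrightarrow\lambda\in[0,\infty].
$$
If $\lambda<1$, then $\mathrm P_{\boldsymbol z}(\check G_n=G^*)\to1$. If $\lambda>1$, then $\mathrm P_{\boldsymbol z}(\check G_n\ge2G^*)\to1$.

The last theorem shows which cases occur. The index $g$ is omitted.

**Theorem 3.** Assume [A1] and [A2].

(i) We have
$$
\kappa_1=\operatorname{Var}\Bigl(\int_0^Tq(X_t)\,dt\Bigr)+2\int_0^T\bigl\{\mathrm Eq(X_T)-\mathrm Eq(X_t)\bigr\}\,dt .
$$

(ii) If $X$ is stationary, then $\kappa_1>0$.

(iii) Let $a(x)=-\beta x$ with $\beta>0$, and let $X_0=x_0$. Put $u=\beta T$ and $\zeta=\beta x_0^2/\sigma^{*2}$. Then
$$
\kappa_1=\frac{4u+3-4(1+2u)e^{-2u}+e^{-4u}}{32}-\zeta\,\frac{3-4(1+u)e^{-2u}+e^{-4u}}{8}. \tag{3.1}
$$
The depth is infinite if $\zeta=0$. It is finite if $\zeta>0$, and it tends to infinity as $\zeta\to0$ with $u$ fixed.

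**Remark 1.** If $\kappa_{g,1}<0$ and $N_g\gg n^2b_n$, the fitted log-likelihood falls short of the true log-likelihood of the realized variances by much more than the penalty; see (5.7). Cluster $g$ is nevertheless left whole, because additional components cannot recover this loss.

**Remark 2.** We do not treat the boundary $\Delta_{g,k}\to1$, the degenerate case beyond [D], or superpolynomial $J$.

## 4. Numerical examples

The values in this section are evaluations of Theorem 3; no simulation was run.

The numerical study in [12] uses $a_g(x)=-2x$, $T=1$ and $b_n=\log n$. In this case (3.1) gives $\kappa_1\approx0.3323-0.6951\,(x_0/\sigma^*)^2$.

| Initial condition | $\kappa_1$ | Cluster size at the first split |
|---|---|---|
| $x_0=0$, as in [12] | $0.332$ | $4.53\,n^2\log n$ |
| stationary | $0.189$ | $14.05\,n^2\log n$ |
| $x_0=\sigma^*/2$ | $0.159$ | $19.9\,n^2\log n$ |
| $x_0=\sigma^*$ | $-0.363$ | no split at any polynomial size |

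The study in [12] has $J=20$ and $n\ge100$, far below the first threshold. Its four clusters have infinite depth. If each had $n^\alpha$ members and $M$ were large enough, $\hat G_n$ would tend to $4$ for $\alpha<2$, to $8$ for $2<\alpha<4$, to $12$ for $4<\alpha<6$, and so on. Starting the same processes at $|x_0|\ge0.7\,\sigma_g^*$ would give the limit $4$ for every $\alpha$.

## 5. Proofs

Until the proof of Theorem 1, we fix one cluster, drop the index $g$, and let $j$ range over its $N$ members. Positive constants $c,C$ may change from line to line and do not depend on $n$ or the labels. Put
$$
V_j=\frac{1}{\sigma^{*2}T}\sum_{i=1}^n(X_{j,t_i}-X_{j,t_{i-1}})^2,\qquad x_j=V_j-1,\qquad\varepsilon=\sqrt{2/n}.
$$
Let $P$ be the law of $x_j$, and let $\gamma$ be the law of $\chi_n^2/n-1$. We always write $y=x/\varepsilon$.

**Lemma 1.** The law $P$ has a density $\ell=\ell_n$ with respect to $\gamma$. There is $\delta>0$ such that $\ell$ and $\Psi(1+\cdot)$ are smooth on $[-\delta,\delta]$, and for every $l\ge0$,
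$$
\sup_{|x|\le\delta}\bigl|\ell^{(l)}(x)-\Psi^{(l)}(1+x)\bigr|\longrightarrow0 .
$$
Moreover, $P(|y|>R)+\gamma(|y|>R)\le Ce^{-cR^2}$ for $0<R\le1/\varepsilon$.

*Proof.* See Section 6.1. ∎

Parametrize $\sigma\in[1/d,d]$ by $\sigma^{*2}/\sigma^2=1-2\theta/n$. Then
$$
e^{\bar{\mathbf H}_{j,n}(\sigma)-\bar{\mathbf H}_{j,n}(\sigma^*)}=c_n(\theta)e^{\theta x_j},\qquad c_n(\theta)=(1-2\theta/n)^{n/2}e^\theta .
$$
The function $c_n(\theta)e^{\theta x}$ is a probability density with respect to $\gamma$, and $c_n\to1$ locally uniformly. Since $1-2\theta/n\in[d^{-4},d^4]$, there is $c_0>0$ with $c_n(\theta)\le\exp(-c_0\varepsilon^2\theta^2)$. With $C_1=2/c_0$, it follows that
$$
c_n(\theta)e^{\theta x}\le\exp(-c_0\varepsilon^2\theta^2/2)\qquad\text{if }|y|\le R\text{ and }\varepsilon|\theta|\ge C_1R. \tag{5.1}
$$

Set $\tau=n^{-A-2M-3}$, $R=C_0\sqrt{\log n}$ and $I=[-\varepsilon R,\varepsilon R]$. We choose $C_0$ so large that the bound in (5.1) and the tail probabilities in Lemma 1 are at most $\tau^2$. With probability tending to one, all the $x_j$ lie in $I$, and we work on this event.

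On $I$ we have $\ell\to1$ uniformly. Let $\|\cdot\|$ be the norm of $L^2(I,\gamma)$. All moments of $y$ under $\gamma|_I$ converge to those of $N(0,1)$. Hence, on polynomials in $y$ of bounded degree, $\|\cdot\|$ is uniformly equivalent to the largest absolute coefficient.

In what follows $1\le k\le\min(r,M+1)$, and $\mathrm{He}_{2k}$ is the monic Hermite polynomial for $N(0,1)$.

**Lemma 2.** For large $n$ there is a function $f_k(x)=\sum_{i=1}^kw_{i,n}e^{\theta_{i,n}x}$ whose parameters converge to the Gauss rule of order $k$, and for which $v_k=\ell/f_k-1$ has the following properties. First,
$$
\int_Ie^{\theta_{i,n}x}v_k\,d\gamma=\int_Ixe^{\theta_{i,n}x}v_k\,d\gamma=0\qquad(1\le i\le k). \tag{5.2}
$$
Second, uniformly on $I$,
$$
v_k^{(2k)}\to\kappa_k,\qquad
v_k=\varepsilon^{2k}\Bigl\{\frac{\kappa_k}{(2k)!}\mathrm{He}_{2k}(y)+o(1)(1+y^{2k})\Bigr\}. \tag{5.3}
$$
In particular, $\int_If_k\,d\gamma=P(I)$ and $\|v_k\|^2=\varepsilon^{4k}\{\kappa_k^2/(2k)!+o(1)\}$.

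*Proof.* Let $U$ be a compact neighbourhood of the Gauss rule in which the weights are positive and the nodes distinct. Let $f_k$ minimize
$$
\mathcal K(f)=\int_I\{f-\ell-\ell\log(f/\ell)\}\,d\gamma
$$
among the exponential sums with parameters in $U$. On $I$, these functions and $\ell$ are bounded away from zero and have bounded derivatives of each order. Hence $\mathcal K(f)\asymp\|f-\ell\|^2$.

The Gauss rule for the moments $\ell^{(l)}(0)$, $l<2k$, lies in $U$ for large $n$. Its exponential sum differs from $\ell$ by $O(x^{2k})$. Therefore $\|\ell-f_k\|=O(\varepsilon^{2k})$. By Taylor's theorem,
$$
\varepsilon^{-2k}(\ell-f_k)=\Pi_n(y)+O(\varepsilon|y|^{2k+1}),\qquad
\Pi_n(y)=\sum_{l=0}^{2k}\varepsilon^{l-2k}(\ell-f_k)^{(l)}(0)\frac{y^l}{l!}.
$$
So the coefficients of $\Pi_n$ are bounded. Consequently $f_k^{(l)}(0)\to\mu_l$ for $l<2k$, and the parameters of $f_k$ converge to the Gauss rule. By (2.2), $(\ell-f_k)^{(2k)}(0)\to\kappa_k$. Since $I$ shrinks to $0$ and $f_k\to1$ on $I$, Leibniz's rule gives the first part of (5.3).

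The minimizer is eventually interior to $U$, and (5.2) is its first-order condition. The confluent Vandermonde matrix of the nodes has bounded inverse. The span of the functions $e^{\theta_{i,n}x}$ and $xe^{\theta_{i,n}x}$ therefore contains, for each $l<2k$, a function
$$
\varepsilon^{-l}\{x^l+O(x^{2k})\}=y^l+O(\varepsilon y^{2k}).
$$
By (5.2), every limit point of $\Pi_n$ is orthogonal under $N(0,1)$ to the polynomials of degree less than $2k$. Its coefficient of $y^{2k}$ is $\kappa_k/(2k)!$. This proves the second part of (5.3). ∎

**Lemma 3.** If $\kappa_k<0$, then for large $n$,
$$
\Gamma(\theta):=\int_Ie^{\theta x}v_k\,d\gamma\le0\qquad\text{for all }\theta\in\mathbb R .
$$

*Proof.* By (5.3), $v_k^{(2k)}<0$ on $I$, so $v_k$ has at most $2k$ zeros. The number of real zeros of $\Gamma$, counted with multiplicity, is at most the number of sign changes of $v_k$. This is Descartes' rule for Laplace transforms. It follows by induction from Rolle's theorem applied to $e^{-\theta x_1}\Gamma(\theta)$, where $x_1$ is a point of sign change.

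By (5.2), $\Gamma$ has $k$ double zeros. It therefore has no further zeros and does not change sign. Also, $v_k$ changes sign at exactly $2k$ interior points $x_1<\dots<x_{2k}$. The interpolation remainder formula gives $v_k(x)=v_k^{(2k)}(x')\prod_i(x-x_i)/(2k)!$ for some $x'\in I$. This is negative for $x>x_{2k}$. Hence $\Gamma(\theta)<0$ for large $\theta$. ∎

Define $\rho(h)=\int_I\min(h^2,|h|)\,dP$. It is monotone in $|h|$ and satisfies
$$
\rho(th)\le\max(t,t^2)\rho(h)\quad(t>0),\qquad\rho(h_1+h_2)\le4\{\rho(h_1)+\rho(h_2)\}.
$$
Let $p=2M+2$. Let $\mathcal G$ be the set of real linear combinations of at most $p$ functions $e^{ty}$ with $|t|\le C_1R$.

**Lemma 4.** The following hold for large $n$.

(a) For $h\in\mathcal G$ and $l<p$, we have $|\partial_y^lh(0)|\le R^C\{\rho(h)^{1/2}+\rho(h)\}$.

(b) For $u>0$ and $0<\eta<1$, the set $\{h\in\mathcal G:\rho(h)\le u\}$ can be split into at most $(R/\eta)^C$ classes with the following property. For each class there is a function $e$ with $\rho(e)\le\eta u$ such that any two members differ by at most $e$ on $I$.

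*Proof.* See Section 6.2. ∎

For $1\le m\le M$, let
$$
\mathcal E_m=\Bigl\{f=\sum_{i=1}^mw_ie^{\theta_ix}:\ w_i\ge0,\ \varepsilon|\theta_i|\le C_1R,\ \int_If\,d\gamma\le1\Bigr\}.
$$
For $f\in\mathcal E_M$ we have $f+\tau-f_k\in\mathcal G$. We write $\rho_f=\rho(f+\tau-f_k)$.

If $\rho_f=O(n^{-(2k-1)-\eta})$ for some $\eta>0$, then Lemma 4(a) gives $f^{(l)}(0)\to\mu_l$ for $l<2k$. By uniqueness and continuity of the Gauss rule,
$$
f\in\mathcal E_k,\quad\rho_f=O(n^{-(2k-1)-\eta})\quad\Longrightarrow\quad\text{the parameters of }f\text{ converge to the Gauss rule.} \tag{5.4}
$$

**Lemma 5.** Put $\phi_f=\mathbf 1_I\log\{(f+\tau+f_k)/(2f_k)\}$. For every $c'>0$,
$$
\sup_{f\in\mathcal E_M}\Bigl\{\Bigl|\sum_j\bigl(\phi_f(x_j)-P\phi_f\bigr)\Bigr|-c'N\rho_f\Bigr\}=O_p(\log R).
$$

*Proof.* Let $\|\phi\|_B^2=2P(e^{|\phi|}-1-|\phi|)$. We use Lemma 3.4.3 of van der Vaart and Wellner [17]. It states that, for a class with $\|\phi\|_B<\delta$ and bracketing numbers $\mathcal N(\cdot)$ in $\|\cdot\|_B$,
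$$
\mathrm E\sup_\phi\Bigl|\sum_j(\phi(x_j)-P\phi)\Bigr|\le C\Bigl(\sqrt N\,\mathcal J+\frac{\mathcal J^2}{\delta^2}\Bigr),\qquad
\mathcal J=\int_0^\delta\sqrt{1+\log\mathcal N(t)}\,dt .
$$

The map $F\mapsto\mathbf 1_I\log\{(F+f_k)/(2f_k)\}$ is increasing and vanishes at $F=f_k$. If it sends $F_1,F_2\ge0$ to $\phi_1,\phi_2$, then $e^{|\phi_1-\phi_2|}-1\le2|F_1-F_2|$. Hence $\|\phi_1-\phi_2\|_B^2\le C\rho(F_1-F_2)$.

For $\{f:\rho_f\le u\}$ we may thus take $\delta=C\sqrt u$. A class from Lemma 4(b) with representative $f$ provides the bracket $[(f+\tau-e)^+,\,f+\tau+e]$ for $F$. So $\mathcal J\le C\sqrt{u\log R}$, and the expected supremum is at most $C(\sqrt{Nu\log R}+\log R)$.

Apply this with $u_i=2^iN^{-1}\log R$, $i\ge0$. Use Markov's inequality on $\{\rho_f\le u_0\}$ and on each shell $\{u_{i-1}<\rho_f\le u_i\}$. The probability that the supremum in the lemma exceeds $t\log R$ is then at most
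$$
\frac Ct+C\sum_{i\ge1}\frac{2^{i/2}}{c'2^{i-1}+t},
$$
which tends to zero as $t\to\infty$. ∎

Put $L_k=\sum_j\log f_k(x_j)$ and $L_\infty=\sum_j\log\ell(x_j)$.

**Proposition 1.** Uniformly in $f\in\mathcal E_M$,
$$
\sum_j\log\{f(x_j)+\tau\}\le L_k-cN\rho_f+Ne_k+o_p(b_n), \tag{5.5}
$$
where one may take
$$
e_k=\begin{cases}
C\{\kappa_k^2+o(1)\}\varepsilon^{4k}&\text{(a) in all cases},\\
0&\text{(b) if }\kappa_k<0,\\
o(\varepsilon^{4k})&\text{(c) if }k\le M\text{ and }f\text{ is restricted to }\mathcal E_k .
\end{cases} \tag{5.6}
$$
Moreover,
$$
2(L_\infty-L_k)=N\varepsilon^{4k}\Bigl\{\frac{\kappa_k^2}{(2k)!}+o_p(1)\Bigr\}+o_p(b_n). \tag{5.7}
$$

*Proof.* Write $h=f+\tau-f_k$ and $T_f=\int_Ihv_k\,d\gamma$. For $t>-1$,
$$
\log(1+t)\le2\log(1+t/2)\le t-c\min(t^2,|t|).
$$
Take $t=h/f_k$. Apply the first inequality to the observations and the second under $P$. We have
$$
\int_I\frac h{f_k}\,dP=T_f+\int_Ih\,d\gamma\le T_f+2\tau .
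$$
Also $N\tau\to0$ and $\log R=o(b_n)$. Lemma 5 with small $c'$ therefore gives a constant $c_1>0$ such that
$$
\sum_j\log\{f(x_j)+\tau\}-L_k\le N(T_f-2c_1\rho_f)+o_p(b_n).
$$
It remains to show that $T_f\le c_1\rho_f+e_k$.

(a) Split the integral according to whether $|h|\le1$. Since $\sup_I|v_k|\to0$,
$$
T_f\le C\|v_k\|\rho_f^{1/2}+C\sup_I|v_k|\,\rho_f\le\tfrac12c_1\rho_f+C\|v_k\|^2. \tag{5.8}
$$

(b) By (5.2), $T_f=\int_I(f+\tau)v_k\,d\gamma$. This is non-positive by Lemma 3.

(c) By (5.8), it suffices to consider sequences $f\in\mathcal E_k$ with $\rho_f=O(\varepsilon^{4k})$. By (5.4), the parameters of $f$ and $f_k$ then have the same limit. Thus $h$ and $h^{(2k)}$ tend to zero uniformly on $I$, and $\|h\|^2\asymp\rho_f$. Taylor's theorem shows that $\varepsilon^{-2k}h$ is a polynomial in $y$ of degree less than $2k$, plus $o(1)y^{2k}$. The coefficients are bounded because $\|h\|=O(\varepsilon^{2k})$. Now (5.3) and the orthogonality of $\mathrm{He}_{2k}$ give $T_f=o(\varepsilon^{4k})$.

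Finally, under $P$ the function $\mathbf 1_I\log(1+v_k)$ has mean $\mathcal K(f_k)=\{\frac12+o(1)\}\|v_k\|^2$ and variance $O(\|v_k\|^2)$. Chebyshev's inequality and the bound $\sqrt t\le tb_n^{-1/2}+b_n^{1/2}$ yield (5.7). ∎

**Proof of Theorem 1.** We restore the index $g$ where needed.

*Step 1: separation of the clusters.* Consider any $(\boldsymbol\sigma,\boldsymbol\pi)$. Let $m_g$ be the number of components in cell $g$, and $\omega_g$ their total weight. For $j\in S_g$, a component outside cell $g$ has $|\theta|\ge cn$. By (5.1), such components contribute at most $e^{-2c_2n}$ in total, for some $c_2>0$.

Normalize the mixture in cell $g$ and delete its terms with $\varepsilon|\theta|>C_1R$. If $m_g\ge1$, this gives $f^{[g]}\in\mathcal E_{m_g}$, where we take $f^{[g]}=0$ if $\omega_g=0$. Then
$$
\sum_i\pi_ie^{\bar{\mathbf H}_{j,n}(\sigma_i)-\bar{\mathbf H}_{j,n}(\sigma_g^*)}\le(\omega_g+e^{-c_2n})\{f^{[g]}(x_j)+\tau\}. \tag{5.9}
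$$
If $m_g=0$, the same holds with the last factor replaced by $e^{-c_2n}$. Define
$$
\Lambda_g(0)=-c_2nN_g,\qquad\Lambda_g(m)=\sup_{f\in\mathcal E_m}\sum_{j\in S_g}\log\{f(x_j)+\tau\}\quad(m\ge1),
$$
and $\mathbf H^*=\sum_j\bar{\mathbf H}_{j,n}(\sigma^*_{z_j})$. We obtain
$$
\mathbf H_n^{(G)}(\boldsymbol\sigma;\boldsymbol\pi)-\mathbf H^*\le\sum_gN_g\log(\omega_g+e^{-c_2n})+\sum_g\Lambda_g(m_g). \tag{5.10}
$$
By Gibbs' inequality, the first sum is at most $\sum_gN_g\log(N_g/J)+o(1)$.

Conversely, $\int f_k\,d\gamma=1+O(\tau)$, by Lemma 2 and the Cauchy–Schwarz inequality on $I^c$. Up to this factor, $f_k$ is an admissible mixture of $k$ components. Using it in cell $g$, with $k=k_g$ and $\omega_g=N_g/J$, gives a candidate with
$$
\mathbf H_n^{(G)}(\boldsymbol\sigma;\boldsymbol\pi)-\mathbf H^*\ge\sum_gN_g\log(N_g/J)+\sum_gL_{g,k_g}-o(1). \tag{5.11}
$$

*Step 2: comparison within a cluster.* Fix $g$ and write $k=k_g$. We claim that
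$$
\sum_{j\in S_g}\log\{f(x_j)+\tau\}\le L_k-cN\rho_f+o_p(b_n)\qquad\text{uniformly in }f\in\mathcal E_k. \tag{5.12}
$$
We also claim that, with probability tending to one,
$$
2\{L_k-\Lambda(m)\}+(m-k)b_n\ge cb_n\qquad(0\le m\le M,\ m\ne k). \tag{5.13}
$$

If $\kappa_k<0$, use (5.6)(b). If $\kappa_k=0$, use (5.6)(a) and [D]. In both cases (5.12) holds on all of $\mathcal E_M$, which gives (5.13) for $m>k$.

If $\kappa_k>0$, then $N\varepsilon^{4k}=O(b_n)$, and (5.12) follows from (5.6)(c). In this case $k+1\le r$ and $N\varepsilon^{4k+4}\to0$. Proposition 1 at order $k+1$ gives $\Lambda(M)\le L_\infty+o_p(b_n)$. By (5.7),
$$
2\{\Lambda(M)-L_k\}\le b_n\{\Delta_k+o_p(1)\}. \tag{5.14}
$$
Since $\limsup\Delta_k<1$, we again obtain (5.13) for $m>k$.

For $1\le m<k$ we have $\kappa_m>0$ and $\varepsilon^{4k}=o(\varepsilon^{4m})$. Use (5.6)(c) at order $m$, and (5.7) at orders $m$ and $k$. This gives
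$$
2\{L_k-\Lambda(m)\}\ge b_n\Delta_m\{1+o_p(1)\}+o_p(b_n).
$$
Now (5.13) follows, because $\liminf\Delta_{k-1}>1$ and $\Delta_m\to\infty$ for $m<k-1$. For $m=0$, it follows from $L_k\ge-N\log2$ and $b_n=o(n)$.

*Step 3: conclusion.* By (5.10)–(5.13), with probability tending to one the candidate in (5.11) has a smaller criterion than every fit with $(m_g)\ne(k_g)$. This proves (i).

Let $\hat f^{[g]}\in\mathcal E_{k_g}$ correspond to the selected fit. Its likelihood is at least that of the candidate. By (5.9), (5.11) and (5.12),
$$
\sum_gN_g\,\rho_{\hat f^{[g]}}=o_p(b_n).
$$
Under the hypothesis of (ii), condition [B] gives $\rho_{\hat f^{[g]}}=o_p(n^{-(2k_g-1)-\eta/2})$. By (5.4), the parameters of $\hat f^{[g]}$ converge in probability to the Gauss rule. In particular, no term was deleted. Since $\sigma/\sigma_g^*=(1-2\theta/n)^{-1/2}$ and $c_n\to1$ locally uniformly, (ii) follows. ∎

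**Proof of Theorem 2.** We use (5.10) with $\omega_g=m_g/G$. Note that $\sum_g\Delta_{g,1}\to\lambda G^*$. The reference candidate uses $f_1$ in each cell, with weight $1/G^*$. By (5.6)(a),
$$
\sum_g\{\Lambda_g(M)-L_{g,1}\}\le O(J\varepsilon^4)+o_p(b_n).
$$
A fit with an empty cell loses at least $cnJ$ against the reference candidate. Suppose next that the $m_g$ are positive and not all equal. Then the first sum in (5.10) is at most $-J\log G^*-cJ$, and the penalty exceeds that of the reference candidate by at least $b_n$. Hence, with probability tending to one, the selected counts are all equal.

Let $\lambda<1$. The proof of (5.14) used only that $\Delta_k$ is bounded, and Step 2 also gives (5.14) when $\kappa_k\le0$. We apply it with $k=1$. A common count of at least two gains at most $b_n\{\lambda G^*+o_p(1)\}$ in $2\mathbf H_n$. Its extra penalty is at least $G^*b_n$, so it is not selected.

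Let $\lambda>1$. We construct a fit with two components in each cell. If $\kappa_{g,1}\le0$, we duplicate the component of $f_1$. By Step 2, this loses $o_p(b_n)$ against $\Lambda_g(1)$. If $\kappa_1=\kappa_{g,1}>0$, we take
$$
f(x)=\tfrac12\sum_\pm c_n(\theta\pm\sqrt{\kappa_1})\,e^{(\theta\pm\sqrt{\kappa_1})x}.
$$
By the intermediate value theorem, we can choose $\theta\to\mu_1$ so that $f'(0)=\ell'(0)$. Then $f''(0)\to\mu_1^2+\kappa_1=\mu_2$. Thus $\ell-f$ is a constant plus $o(1)x^2$ on $I$. Its integral over $I$ is $O(\tau)$, so $\|\ell-f\|=o(\varepsilon^2)$.

The argument for (5.7) now gives $L_\infty-\sum_j\log f(x_j)=o_p(N\varepsilon^4+b_n)$. With (5.6)(c) and (5.7), this yields
$$
2\Bigl\{\sum_{j\in S_g}\log f(x_j)-\Lambda_g(1)\Bigr\}\ge b_n\Delta_{g,1}\{1+o_p(1)\}+o_p(b_n).
$$
The total gain over every fit with one component per cell therefore exceeds $G^*b_n$ with probability tending to one. ∎

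**Proof of Theorem 3.** (i) Put $\Theta(s)=s^{-1}\int_0^{sT}q(X_t)\,dt$, so that $\Psi(s)=\mathrm Ee^{(s-1)\Theta(s)}$. For $s$ near $1$ we have $|\Theta(s)|\le C(1+\sup_{t\le2T}X_t^2)$. This bound has a finite exponential moment by (6.1), applied on $[0,2T]$. Hence
$$
\Psi(s)=1+(s-1)\mathrm E\Theta(s)+\tfrac12(s-1)^2\mathrm E\Theta(1)^2+o((s-1)^2).
$$
The derivative of $\mathrm E\Theta(s)$ at $1$ is $T\,\mathrm Eq(X_T)-\mathrm E\Theta(1)$. The formula follows from $\kappa_1=\mu_2-\mu_1^2$.

(ii) Under stationarity, $\kappa_1=\operatorname{Var}\Theta(1)$. Suppose that this variance is zero. Given $X_0$, the law of $X$ has full support among the continuous paths starting at $X_0$. It follows that $q$ is constant.

Itô's formula for a primitive of $a$ gives $\mathrm E\{a^2+\sigma^{*2}a'/2\}(X_0)=0$. Hence $q=-\mathrm Ea(X_0)^2/(2\sigma^{*2})$. This is negative, because the stationary law has full support and $a\not\equiv0$. But for $q<0$ the equation $a'=2q-a^2/\sigma^{*2}$ has no solution on the whole line. This is a contradiction.

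(iii) By scaling, take $\beta=\sigma^*=1$, $T=u$ and $x_0^2=\zeta$. By (6.3), with $Y=x_0+\sqrt s\,W$,
$$
\Psi(s)=e^{(u+\zeta)/2}\,\mathrm E\exp\Bigl\{-\frac12Y_u^2-\frac12\int_0^uY_t^2\,dt\Bigr\}.
$$
Put $F=\cosh(u\sqrt s)+\sqrt s\sinh(u\sqrt s)$. The expectation equals $F^{-1/2}\exp\{-\zeta\,\partial_uF/(2sF)\}$, as substitution into the Feynman–Kac equation shows. Therefore
$$
\Psi(s)=e^{u/2}F^{-1/2}\exp\Bigl\{\frac{\zeta(s-1)\sinh(u\sqrt s)}{2\sqrt s\,F}\Bigr\}. \tag{5.15}
$$
Computing $\kappa_1=(\log\Psi)''(1)$ gives (3.1).

If $\zeta=0$, then $\Psi(s)=e^{u/2}\mathrm Ee^{sQ}$ with $Q=-\frac12(W_u^2+\int_0^uW_t^2\,dt)$. The $\mu_l$ are then the moments of a law with infinite support, so every $D_k$ is positive. Each $D_k$ is continuous in $\zeta$, so $r\to\infty$ as $\zeta\to0$.

Now let $\zeta>0$. The largest real zero of the entire function $F$ is $s_0=-\omega^2$, where $0<u\omega<\pi/2$. The right side of (5.15) is analytic on $(s_0,\infty)$ and tends to zero as $s\downarrow s_0$.

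Suppose that $r=\infty$. Hamburger's theorem then gives a probability law with moments $\mu_l$. Its moment generating function equals $\Psi(1+\cdot)$ near zero. A finite endpoint of the interval of convergence of such a function is a singularity, so the equality extends to $(s_0-1,\infty)$. Jensen's inequality gives $\Psi(s)\ge e^{\mu_1(s-1)}$ for $s>s_0$. This contradicts the limit at $s_0$. ∎

## 6. Appendix

### 6.1. Proof of Lemma 1

Dividing $X$ by $\sigma^*$ leaves $V$ and $\Psi$ unchanged, so we assume $\sigma^*=1$. Let $|X|_\infty=\sup_{t\le T}|X_t|$. Gronwall's inequality gives $|X|_\infty\le C(1+|\xi|+|W|_\infty)$. Hence
$$
\mathrm E\exp(c|X|_\infty^2)<\infty\qquad\text{for some }c>0. \tag{6.1}
$$
Let $\mathrm P_0$ be the law of $\xi+W$, and let $\mathcal A'=a$. Since $a$ has linear growth, Girsanov's theorem applies. With Itô's formula, it shows that the law of $X$ has the $\mathrm P_0$-density
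$$
Z(X)=\exp\Bigl\{\mathcal A(X_T)-\mathcal A(X_0)-\int_0^Tq(X_t)\,dt\Bigr\}.
$$
The right side is defined for every continuous path.

Let $X^n$ be the polygonal interpolation of $X-X_0$ on the observation grid. Put $\bar X^n=X^n/\sqrt V$ and $B=X-X_0-X^n$. Under $\mathrm P_0$, the process $B$ consists of Brownian bridges independent of the increments. The direction of the increment vector is also independent of its length. Thus $X_0$, $V$, $\bar X^n$ and $B$ are independent, and
$$
\ell(s-1)=\mathrm E_0Z\bigl(X_0+\sqrt s\,\bar X^n+B\bigr).
$$
The event $\Omega_n=\{|V-1|\le\delta\}$ is independent of the integrand. Inserting its indicator and changing back to the law of the diffusion gives
$$
\mathrm P_0(\Omega_n)\,\ell(s-1)=\mathrm E\Biggl[\frac{Z\bigl(X+(\sqrt{s/V}-1)X^n\bigr)}{Z(X)}\,\mathbf 1_{\Omega_n}\Biggr]. \tag{6.2}
$$

We have $|X^n|_\infty\le2|X|_\infty$. The functions $a$ and $q'$, and all their derivatives, grow at most linearly. For $|s-1|\le\delta$, the $l$-th derivative in $s$ of the integrand in (6.2) is therefore bounded by
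$$
C_l(1+|X|_\infty)^{C_l}\exp\{C\delta(1+|X|_\infty^2)\},
$$
where $C$ does not depend on $l$. By (6.1), this is integrable if $\delta$ is small.

Furthermore, $V\to1$ in probability and $X^n\to X-X_0$ uniformly. By dominated convergence, $\ell(s-1)$ and each of its derivatives converge to those of the smooth function $\mathrm EZ(\xi+\sqrt s\,W)$. The convergence is uniform because the next derivative is uniformly bounded.

The process $(X_{st})_{t\le T}$ has drift $sa$ and volatility $\sqrt s$. Its density with respect to the law of $\xi+\sqrt s\,W$, at a path $Y$, is
$$
\exp\Bigl\{\mathcal A(Y_T)-\mathcal A(Y_0)-s\int_0^Tq(Y_t)\,dt\Bigr\}.
$$
Comparing this with $Z$ gives
$$
\mathrm EZ(\xi+\sqrt s\,W)=\Psi(s). \tag{6.3}
$$

For the tail bound, let $V_0$ be defined like $V$ with $W$ in place of $X$. The triangle inequality in $\mathbb R^n$ gives $|\sqrt V-\sqrt{V_0}|\le C(1+|X|_\infty)/\sqrt n$. The bound follows from (6.1) and the Chernoff bound for $\chi_n^2$. ∎

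### 6.2. Proof of Lemma 4

All derivatives here are taken in $y\in[-R,R]$. Put $[h](y)=\max_{l<p}|h^{(l)}(y)|$. Each $h\in\mathcal G$ solves an equation $\prod_{i=1}^p(\partial-t_i)h=0$ with $|t_i|\le C_1R$, where zero roots are added if necessary.

*Step 1: derivatives are controlled by values.* Divide $[-R,R]$ into equal intervals of length between $1/R$ and $2/R$. By Lemma 1 and the form of the chi-square density, the density of $y$ under $P$ has logarithmic derivative $O(R)$. It thus varies by a bounded factor on each interval.

Rescale one such interval to $[0,1]$. The roots of the differential equation become bounded. The solutions whose initial data have norm one form a compact set of non-zero analytic functions. Each of them therefore exceeds a common constant $c>0$ in absolute value on at least half of $[0,1]$, while its first $p-1$ derivatives are uniformly bounded.

In the original scale, the supremum of $[h]$ over the interval is thus at most $R^C|h(y)|$ for all $y$ in at least half of the interval. An interval containing $0$ has probability at least $c/R$, which proves (a). Summing over the intervals gives
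$$
\rho([h])\le R^C\rho(h). \tag{6.4}
$$

*Step 2: separation of frequencies.* Split the distinct frequencies of $h$ into blocks by cutting at all gaps longer than $1/R$. Write $h=\sum_\nu h_\nu$ accordingly. For each $\nu$, choose a smooth function that equals one on block $\nu$, equals zero on the other blocks, and has $l$-th derivative bounded by $CR^l$ for $l<p$. Let $Q_\nu$ be the polynomial interpolating it at the frequencies.

By Newton's formula, the coefficients of $Q_\nu$ are bounded by $R^C$. Also $h_\nu=Q_\nu(\partial)h$. Reducing higher derivatives by the differential equation, we obtain
$$
[h_\nu]\le R^C[h]. \tag{6.5}
$$

*Step 3: discretization.* Choose $\lambda_\nu\in R^{-1}\mathbb Z$ within $p/R$ of every frequency in block $\nu$. Write $h_\nu(y)=e^{\lambda_\nu y}\psi_\nu(y/R)$. On $[-1,1]$, the function $\psi_\nu$ solves an equation of order $p$ with roots in $[-p,p]$. Let $\mathbf v_\nu\in\mathbb R^p$ be its initial data at zero.

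By Gronwall's inequality, the vector $(\psi_\nu,\dots,\psi_\nu^{(p-1)})$ has norm comparable to $|\mathbf v_\nu|$ throughout $[-1,1]$. Hence $|\mathbf v_\nu|e^{\lambda_\nu y}\le R^C[h_\nu](y)$. If $\rho(h)\le u$, then (6.4) and (6.5) give
$$
\rho\bigl(|\mathbf v_\nu|e^{\lambda_\nu y}\bigr)\le R^{C_2}u
$$
for a constant $C_2$. Equivalently, $|\mathbf v_\nu|\le w(\lambda_\nu)$, where $w(\lambda)$ is defined by $\rho(w(\lambda)e^{\lambda y})=R^{C_2}u$.

For small $\delta>0$, we form classes by fixing:

- the number of blocks and the centres $\lambda_\nu$;
- the roots of the equation for each $\psi_\nu$, to accuracy $\delta$;
- each vector $\mathbf v_\nu$, to accuracy $\delta w(\lambda_\nu)$.

There are at most $(R/\delta)^C$ classes. The solution $\psi_\nu$ is linear in its initial data and, for bounded initial data, Lipschitz in the roots. Two members of one class therefore differ by at most
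$$
e(y)=C\delta\sum_\nu w(\lambda_\nu)e^{\lambda_\nu y},
$$
and $\rho(e)\le C\delta R^{C_2}u$. Taking $\delta=c\eta R^{-C_2}$ proves (b). ∎
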